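# When resampling outperforms reweighting on every loss landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

When the groups in a data set appear in the wrong proportions, resampling and reweighting restore the same objective but give stochastic gradient descent different noise. An, Ying and Zhu showed on model landscapes that this difference can favor resampling. We determine exactly which sampling biases make resampling at least as stable as reweighting on *every* landscape, measuring stability by the exponent of the escape time at small learning rates. With one loss function per group, this holds if and only if one group is oversampled, all others are undersampled, and an explicit scalar inequality is satisfied. For two groups of equal population size, the threshold is a sample ratio of exactly 3:1. The criterion follows from a formula for the best constant comparing the escape exponents of any two sampling proportions, for any number of groups and in any dimension. The same constant gives a sharp bound on how far sampling bias can reorder the stability of local minima.

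## 1 Introduction

Training data often contain too many members of some groups and too few of others. Two corrections are standard. Resampling draws each group with its population frequency. Reweighting keeps the observed frequencies and scales each gradient to compensate. The mean gradient is the same in both cases.

An, Ying and Zhu (2021) observed that the two corrections behave differently under stochastic gradient descent (SGD). In their examples each group owns one local minimum. Their stochastic differential equation (SDE) analysis predicts that reweighting destabilizes the minimum of the undersampled group and stabilizes that of the oversampled group. This suggests that the more stable method must depend on the losses. We ask whether it does: *can the proportions alone guarantee that resampling is more stable, whatever the losses are?*

**Main contributions.** They can, and we find all proportions for which they do. At learning rate $\eta$, leaving a local minimum takes about $e^{B/\eta}$ steps, and we call $B$ the barrier. For any two sampling proportions we identify the best constant comparing their barriers over all landscapes (Theorem 2), and we compute it (Theorem 4).

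For two groups with population proportions $a$, sampling proportions $f$ and $f_2<a_2$, the result is

$$
\frac{a_2\log a_2}{f_2\log f_2}\;\le\;\frac{B(\text{resampling})}{B(\text{reweighting})}\;\le\;\frac{a_1\log a_1}{f_1\log f_1},
$$

and both bounds are sharp. For the proportions used by An et al., the interval is approximately $[1.33,\,3.87]$. Reweighting therefore lowers every finite barrier, whereas their SDE predicts that one barrier grows by a factor of $13.5$.

For any number of groups, Corollary 5 gives the necessary and sufficient condition for resampling to dominate. We also determine when population proportions are themselves dominated, how far reweighting can reorder minima, and, for two groups, how much adaptive sampling can gain.

**Related work.** Importance sampling for SGD is usually designed to control gradient variance (Needell et al., 2014; Zhao & Zhang, 2015). An & Ying (2021) studied its effect on minimum selection through an SDE.

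Azizian et al. (2024; 2025) used the theory of Freidlin & Wentzell (2012) to obtain the long-run distribution and hitting times of discrete SGD. Their exponents are variational expressions for a given loss and noise law. They assume a positive definite noise covariance, which here would require more groups than parameters. Our Lemma 1 adapts the same standard method without that assumption. It uses the known freedom to reparametrize time in the action (Heymann & Vanden-Eijnden, 2008). More recently, Gess & Heydecker (2026) studied the entropic cost of sample sequences that produce loss spikes, and Li (2026) compared exits under samplers with a common one-step law. To our knowledge, no earlier work gives a sharp comparison of sampling proportions that is uniform over losses.

Our comparison reduces to an inequality between entropy functionals. The classical constant in that inequality is the smallest ratio of the two probability vectors (Holley & Stroock, 1987; Dragomir, 2006). It is below one whenever the vectors differ, so it can never establish dominance. Theorem 4 replaces it with the optimal constant.

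Mutual information is a sum of such functionals, and two numbers appearing below are known from channel coding. For binary inputs, the uniform prior attains at least $(e\log2)/2$ of capacity, with Z-channels extremal (Silverman, 1955; Majani & Rumsey, 1991; Shulman & Feder, 2004). Capacity-achieving priors put mass at most $1-1/e$ on each symbol (Shulman & Feder, 2004; Liang, 2004; Kumar & Manolakos, 2012). We claim no novelty for these numbers, and our two-group formula reflects the same Z-channel extremality. We have not found the general formula of Theorem 4, or the connection with SGD, in the literature.

## 2 Problem setup

Let $\Delta$ be the probability simplex in $\mathbb R^k$, $k\ge2$, and let $\Delta^\circ$ be the subset with positive entries. There are $k$ groups with population proportions $a\in\Delta^\circ$. As in An et al. (2021), all members of group $i$ share a loss $V_i$. We assume $V_i\in C^2(\mathbb R^d)$ and write $V=\sum_i a_iV_i$.

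SGD with sampling proportions $f\in\Delta^\circ$ is

$$
\theta_{n+1}=\theta_n-\eta\,\frac{a_{I_n}}{f_{I_n}}\nabla V_{I_n}(\theta_n),\qquad I_0,I_1,\dots\ \text{i.i.d. with law } f. \tag{1}
$$

Reweighting takes $f$ to be the proportions in the data. Resampling takes $f=a$. Every choice uses one gradient per step and has mean step $-\eta\nabla V$.

Let $\theta^*$ be a local minimizer of $V$ with positive definite Hessian. A **well** is an open set $D\ni\theta^*$ from every point of which the gradient flow of $V$ converges to $\theta^*$. The main example is the whole basin of attraction.

Throughout, $K$ denotes a compact subset of $D$ with $\theta^*$ in its interior. Start (1) at $\theta_0=\theta^*$ and let $\tau_K=\min\{n:\theta_n\notin K\}$. The **barrier** of the well is

$$
B(f)=\sup_K\ \liminf_{\eta\to0}\ \eta\log\mathbb E\,\tau_K. \tag{2}
$$

We say that $g$ **dominates** $f$ if $B(g)\ge B(f)$ in every dimension, for all losses and for every well. Our question is when $a$ dominates $f$.

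Logarithms are natural and $0\log0=0$. Put $\psi(x)=-x\log x$ and, for $u\in[0,\infty)^k$,

$$
\operatorname{Ent}_f(u)=\sum_i f_iu_i\log u_i-(f\cdot u)\log(f\cdot u).
$$

This functional is homogeneous of degree one in $u$. For $f\in\Delta^\circ$ it is positive unless $u$ is constant, in which case it vanishes.

## 3 Barrier analysis

We begin with the piecewise linear example in Section 4 of An et al. (2021), whose minimizers are $\pm1$. On $(-1,0)$ the slopes are $V_1'=1$ and $V_2'=-\epsilon$, with $\epsilon$ small, so (1) is a random walk drifting to the left. By optional stopping, such a walk ever advances a unit distance to the right with probability $e^{-\omega/\eta+O(1)}$, where $\omega>0$ solves

$$
f_1e^{-\omega a_1/f_1}+f_2e^{\omega\epsilon a_2/f_2}=1.
$$

As $\epsilon\to0$ the first term vanishes, and $\epsilon\omega\to\psi(f_2)/a_2$. On $(0,1)$ the corresponding limit is $\psi(f_1)/a_1$. Passing from reweighting to resampling therefore multiplies the two exponents by $\psi(a_2)/\psi(f_2)$ and $\psi(a_1)/\psi(f_1)$.

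Because $\psi$ is not monotone, both factors can exceed one. We will see that they are also the extreme values over all two-group landscapes.

To treat a general well, consider the controlled equation

$$
\dot\theta=b(\theta,u(t)),\qquad b(\theta,u)=-\sum_i u_ia_i\nabla V_i(\theta), \tag{3}
$$

with $u:[0,T]\to\Delta$ measurable. Define

$$
Q_f(K)=\inf\int_0^T\operatorname{Ent}_f(u(t))\,dt. \tag{4}
$$

The infimum is over all $T$ and all controls whose trajectory starts at $\theta^*$, stays in $K$ and ends on $\partial K$. It is infinite if there is no such control.

**Lemma 1.** *For every well, $B(f)=\sup_KQ_f(K)\in(0,\infty]$. Replacing $\liminf$ by $\limsup$ in (2) gives the same value.*

The admissible controls in (4) do not depend on $f$. The importance weights cancel, so all sampling proportions have the same escape routes and differ only in what they pay for them. This leads to the constant

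$$
\kappa(g,f)=\inf\left\{\frac{\operatorname{Ent}_g(u)}{\operatorname{Ent}_f(u)}:\ u\in[0,\infty)^k\text{ nonconstant}\right\}. \tag{5}
$$

**Theorem 2.** *Let $a,f,g\in\Delta^\circ$. Every well satisfies*

$$
B(g)\ge\kappa(g,f)\,B(f).
$$

*For every $\lambda>\kappa(g,f)$, there are analytic losses on $\mathbb R$ and a basin of attraction with $B(g)<\lambda B(f)<\infty$. In particular, $g$ dominates $f$ if and only if $\kappa(g,f)\ge1$.*

The proofs are in Appendix A. One can read $\kappa$ as a conversion between learning rates. To exponential order, sampling from $g$ at rate $\kappa(g,f)\eta$ is always at least as stable as sampling from $f$ at rate $\eta$, and no larger multiple of $\eta$ has this guarantee.

## 4 Entropy analysis

It remains to compute $\kappa$. We first state the answer for two groups. All proofs for this section are in Appendix B.

**Theorem 3.** *Let $k=2$ and $f_2<a_2$. Every well with finite barrier satisfies*

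$$
\frac{\psi(a_2)}{\psi(f_2)}\le\frac{B(a)}{B(f)}\le\frac{\psi(a_1)}{\psi(f_1)},
$$

*and neither bound can be improved. Hence resampling dominates reweighting if and only if $\psi(f_2)\le\psi(a_2)$.*

If the undersampled group makes up at most $1/e$ of the population, the condition holds for every amount of undersampling. If $a_1=a_2=1/2$, then $\psi(1/4)=\psi(1/2)$ shows that it holds exactly when $f_2\le1/4$. For any milder bias, there is a landscape on which reweighting stays in a basin exponentially longer than resampling does.

**Multi-group results.** In general, (5) is a nonconvex problem in $k$ variables. The next theorem reduces each test of a candidate constant to minimizing a convex function of one variable.

**Theorem 4.** *Let $f,g\in\Delta^\circ$, and label the groups so that the ratios $r_i=g_i/f_i$ satisfy $r_1\le r_2\le\dots\le r_k$.*

1. *If $r_1=r_2$, then $\kappa(g,f)=r_1$.*
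2. *If $r_1<r_2$, then $r_1<\kappa(g,f)<r_2$. A number $\lambda\in(r_1,r_2)$ satisfies $\lambda\le\kappa(g,f)$ if and only if $\min_{y\in\mathbb R}M_\lambda(y)\le1$, where*

$$
M_\lambda(y)=\lambda e^{-y}+\sum_{i\ge2}(g_i-\lambda f_i)\exp\left(\frac{\lambda f_i\,y}{g_i-\lambda f_i}\right). \tag{6}
$$

Taking $g=a$ and $\lambda=1$ answers our question.

**Corollary 5.** *Let $f\ne a$. Resampling dominates reweighting if and only if exactly one group has $f_i\ge a_i$ and*

$$
\min_{y\in\mathbb R}\left[e^{-y}+\sum_{i:\,f_i<a_i}(a_i-f_i)\exp\left(\frac{f_i\,y}{a_i-f_i}\right)\right]\le1. \tag{7}
$$

Thus, if two groups are oversampled, reweighting is strictly more stable on some landscape, however rare the remaining groups are. Dominance can also run in the opposite direction.

**Corollary 6.** *A vector $f\in\Delta^\circ$ is dominated by some $g\ne f$ if and only if $\max_if_i>1-1/e$. In that case $g$ can be chosen with $\kappa(g,f)>1$.*

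Apply this with $f=a$. If one group exceeds a fraction $1-1/e$ of the population, then a suitably biased sample with reweighting raises every finite barrier above its value under resampling.

**Ranking of minima.** A higher barrier protects good and bad minima alike. To see whether reweighting can change which of two minima is more stable, set

$$
\Lambda=\frac1{\kappa(a,f)\,\kappa(f,a)}.
$$

**Corollary 7.** *Let two wells have finite barriers $B_+$ and $B_-$. If $B_+(a)>\Lambda B_-(a)$, then $B_+(f)>B_-(f)$. For every $0<\Lambda'<\Lambda$, some smooth landscape on $\mathbb R$ contains two basins with $B_+(a)=\Lambda'B_-(a)$ and $B_+(f)<B_-(f)$.*

For two groups with $f_2<a_2$,

$$
\Lambda=\frac{\psi(a_1)\psi(f_2)}{\psi(a_2)\psi(f_1)}\sim\frac{\psi(a_1)}{\psi(a_2)}\log\frac1{f_2}\qquad(f_2\to0).
$$

Severe bias lowers all barriers, but it distorts their ratios only logarithmically. The SDE exponents of An et al. (2021) give a distortion of order $f_2^{-2}$.

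**Adaptive sampling.** Now allow the proportions $f^{(n)}\in\Delta$ at step $n$ to depend on $\eta$, the losses and the past labels, with weights $a_i/f_i^{(n)}$. Call such a rule *admissible* if for each $K$ there is a constant $C_K$, independent of $\eta$, such that

$$
a_i|\nabla V_i(\theta_n)|\le C_Kf_i^{(n)}\quad\text{for all }i\text{ whenever }\theta_n\in K.
$$

This includes gradient-norm sampling, $f_i^{(n)}\propto a_i|\nabla V_i(\theta_n)|$. Let $\overline B$ be the barrier of the rule, defined by (2) with $\limsup$.

**Corollary 8.** *For two groups, every admissible rule and every well satisfy*

$$
B\left(\tfrac12,\tfrac12\right)\ge\frac{e\log2}{2}\,\overline B.
$$

*The constant $(e\log2)/2\approx0.942$ is sharp.*

## 5 Examples

**Two groups.** The table evaluates Theorem 3 and Corollary 7. The last column gives the ratios of the SDE exponents at the minimizers $-1$ and $1$ in Lemmas 3 and 4 of An et al. (2021), namely $a_1f_2/(a_2f_1)$ and its reciprocal. All entries are rounded values of formulas, not simulation results.

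| $a$ | $f$ | Sharp range of $B(a)/B(f)$ | $\Lambda$ | SDE ratios |
|---|---|---|---|---|
| (0.5, 0.5) | (0.6, 0.4) | 0.95 to 1.13 | 1.20 | 0.67, 1.5 |
| (0.5, 0.5) | (0.75, 0.25) | 1 to 1.61 | 1.61 | 0.33, 3 |
| (0.5, 0.5) | (0.99, 0.01) | 7.53 to 34.8 | 4.63 | 0.010, 99 |
| (0.4, 0.6) | (0.9, 0.1) | 1.33 to 3.87 | 2.90 | 0.074, 13.5 |
| (0.1, 0.9) | (0.5, 0.5) | 0.27 to 0.66 | 2.43 | 0.11, 9 |

The fourth row uses the proportions of An et al. In the fifth, reweighting dominates. The SDE ratios always lie on opposite sides of one, so they detect neither form of dominance. This is consistent with the accuracy of the SDE on bounded time intervals, since escape takes exponentially long.

**Three groups.** Let $a=(1/3,1/3,1/3)$.

- For $f=(0.9,0.08,0.02)$, the bracket in (7) is about $0.968$ at $y=2$, so resampling dominates.
- For $f=(0.8,0.1,0.1)$, only one group is oversampled, but $\kappa(a,f)=\psi(2/3)/\psi(0.2)\approx0.84$, so dominance fails.
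- For $f=(0.49,0.49,0.02)$, the two smallest ratios coincide and $\kappa(a,f)\approx0.68$.

## 6 Discussions

The worst-case effect of sampling bias on escape barriers is determined by the proportions alone. It can be computed from (6), and for two groups its extreme values already appear as limits in the example of An et al.

Two restrictions matter. First, the results concern small learning rates. They do not address linear instability at a finite learning rate, or minima at which all group gradients vanish, where the barrier (2) is infinite.

Second, dominance needs the oversampled group to have a single loss. If that group splits into subgroups with different losses and the same sampling ratio, then $r_1=r_2$, and Theorem 4 gives the sharp constant $\min_i a_i/f_i<1$. Splitting the undersampled groups in this way leaves (6) unchanged. A natural next problem is to find the best constant when variation within the oversampled group is bounded but nonzero.

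## A Proofs in Section 3

### A.1 Proof of Lemma 1

Write $K\Subset K'$ when $K$ lies in the interior of $K'$. We prove that, whenever $K\Subset K'\subset D$,

$$
\liminf_{\eta\to0}\eta\log\mathbb E\tau_{K'}\ge Q_f(K),\qquad
\limsup_{\eta\to0}\eta\log\mathbb E\tau_K\le Q_f(K'). \tag{8}
$$

Every $K$ has such a $K'$, so taking suprema gives both asserted equalities.

The gradient flow converges to $\theta^*$ uniformly on $K'$, and its forward orbits from $K'$ lie in a bounded set. Multiply the losses by a smooth compactly supported function equal to one near the closure of that set. This changes none of the quantities in (8). We may then assume that the fields $F_i=-(a_i/f_i)\nabla V_i$ are bounded by $L$ and are $L$-Lipschitz.

**Step 1: a change of time.** For $u\in\Delta$, put $q_i=f_iu_i/(f\cdot u)$. This is a bijection of $\Delta$, and

$$
b(\theta,u)=(f\cdot u)\sum_iq_iF_i(\theta),\qquad
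\operatorname{Ent}_f(u)=(f\cdot u)\,\mathrm{KL}(q\|f), \tag{9}
$$

where $\mathrm{KL}(q\|f)=\sum_iq_i\log(q_i/f_i)$. Since $\min_if_i\le f\cdot u\le1$, the substitution $dt'=(f\cdot u)\,dt$ is invertible. Thus $Q_f$ can equally be computed from

$$
\dot\theta=\sum_iq_i(t)F_i(\theta),\qquad\text{with cost }\int\mathrm{KL}(q(t)\|f)\,dt. \tag{10}
$$

Through Step 3, trajectories are solutions of (10).

We have $\sum_if_iF_i=-\nabla V$. Pinsker's inequality $\|q-f\|_1^2\le2\,\mathrm{KL}(q\|f)$ therefore gives

$$
\frac{d}{dt}V(\theta)\le-|\nabla V|^2+L|\nabla V|\,\|q-f\|_1\le-\tfrac12|\nabla V|^2+L^2\,\mathrm{KL}(q\|f). \tag{11}
$$

An escaping trajectory must cross a small sphere on which $V-V(\theta^*)$ is bounded below by a positive constant. Hence $Q_f(K)>0$.

Fix $0<R<Q_f(K)$. Integrating (11) bounds $\int|\nabla V|^2dt$ uniformly over trajectories in $K'$ of cost at most $R$. The only critical point in $K'$ is $\theta^*$. Consequently, for each $\rho>0$, such trajectories spend at most a finite time $T(\rho)$ at distance at least $\rho$ from $\theta^*$.

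**Step 2: perturbing the starting point.** Choose $K\Subset K_1\Subset K'$, and let $U_\delta$ be the closed ball of radius $\delta$ about $\theta^*$. We claim that, for small $\delta$, no trajectory of cost at most $R$ goes from $U_\delta$ to $\partial K_1$.

Choose $\rho,\mu>0$ with $U_{2\rho}\subset K$ and $\nabla^2V\succeq\mu I$ on $U_{2\rho}$. Suppose $\theta$ is such a trajectory, stopped when it first meets $\partial K_1$. Let $\tilde\theta$ use the same control but start at $\theta^*$, and put $\xi=\theta-\tilde\theta$.

At all times, $\frac12\frac d{dt}|\xi|^2\le L|\xi|^2$. When $|\theta-\theta^*|<\rho$ and $|\xi|\le\rho$, strong convexity gives

$$
\tfrac12\tfrac d{dt}|\xi|^2\le\big(-\mu+L\|q-f\|_1\big)|\xi|^2\le\frac{L^2}{2\mu}\mathrm{KL}(q\|f)\,|\xi|^2.
$$

As long as $|\xi|\le\rho$, Gronwall's inequality yields

$$
|\xi|\le C\delta,\qquad C=\exp\left(LT(\rho)+\frac{L^2R}{2\mu}\right).
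$$

Take $C\delta<\min\{\rho,\operatorname{dist}(K,\partial K_1)\}$. The bound then holds until the end of the trajectory, so $\tilde\theta$ leaves $K$ at cost at most $R$. This contradicts $R<Q_f(K)$ and proves the claim. Fix such a $\delta$.

**Step 3: the lower bound.** Fix $T>T(\delta/2)$. Let $\mathcal Z$ be the set of paths $z(t)=\int_0^tq(s)\,ds$ on $[0,T]$ with $q(s)\in\Delta$, equipped with the uniform norm. Let $\Phi(x,z)$ be the solution of (10) starting at $x$.

The map $\Phi$ is continuous. Indeed, along any trajectory $\theta$, integration by parts gives

$$
\left|\int_0^t(q_i'-q_i)F_i(\theta)\,ds\right|\le(L+L^2T)\|z_i'-z_i\|_\infty,
$$

and Gronwall's inequality applies.

Let $\mathcal A$ consist of those $z\in\mathcal Z$ for which some $x\in U_\delta$ makes $\Phi(x,z)$ do one of the following:

- (i) meet $\partial K_1$;
- (ii) remain at distance at least $\delta/2$ from $\theta^*$ throughout $[0,T]$.

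This set is closed, because $U_\delta$ is compact and $\Phi$ is continuous. Every member has cost greater than $R$. In case (i) this is Step 2. If (i) fails, the trajectory stays in $K_1$, and it follows from (ii) and the choice of $T$.

Define the label path $Z^\eta(t)=\int_0^te_{I_{\lfloor s/\eta\rfloor}}ds$, where $e_i$ are the coordinate vectors. The Cramér transform of $e_{I_0}$ is $\mathrm{KL}(\cdot\|f)$. Mogulskii's theorem (Dembo & Zeitouni, 1998, Section 5.1) states that, for closed $\mathcal A\subset\mathcal Z$,

$$
\limsup_{\eta\to0}\eta\log\mathbb P(Z^\eta\in\mathcal A)\le-\inf_{z\in\mathcal A}\int_0^T\mathrm{KL}(\dot z\|f)\,dt.
$$

For our set the right side is at most $-R$.

Put $N=\lfloor T/\eta\rfloor$, and let $Z^{\eta,j}$ be the label path built from $I_j,I_{j+1},\dots$. Each step of (1) is an Euler step for one of the fields $F_i$. Therefore

$$
\max_{0\le m\le N}\big|\theta_{j+m}-\Phi(\theta_j,Z^{\eta,j})(m\eta)\big|\le C_T\eta
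$$

with a deterministic constant $C_T$.

Suppose $\tau_{K'}\le n$, and let $j$ be the last index before $\tau_{K'}$ with $\theta_j\in U_\delta$. If $\tau_{K'}\le j+N$, then $\Phi(\theta_j,Z^{\eta,j})$ satisfies (i) for small $\eta$. Otherwise $\theta_{j+1},\dots,\theta_{j+N}$ all lie outside $U_\delta$, and it satisfies (ii). In both cases $Z^{\eta,j}\in\mathcal A$ for some $j<n$. A union bound gives

$$
\mathbb P(\tau_{K'}\le n)\le n\,e^{-(R-o(1))/\eta},
$$

with $o(1)$ independent of $n$. For $0<R'<R$, take $n=\lfloor e^{R'/\eta}\rfloor$ to obtain $\mathbb E\tau_{K'}\ge n/2$ for small $\eta$. Letting $R'\uparrow R$ and then $R\uparrow Q_f(K)$ proves the first inequality in (8).

**Step 4: the upper bound.** We prove a more general statement, which is also needed for Corollary 8. Consider an admissible rule taking values in a compact set $\mathcal F\subset\Delta$. Define $Q_{\mathcal F}$ by (4) with the continuous integrand $\max_{p\in\mathcal F}\operatorname{Ent}_p(u)$. We show that

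$$
\limsup_{\eta\to0}\eta\log\mathbb E\tau_K\le Q_{\mathcal F}(K'). \tag{12}
$$

The choice $\mathcal F=\{f\}$ gives the second inequality in (8).

Assume $Q_{\mathcal F}(K')<R<\infty$, and choose a control for (3) of cost less than $R$ leading from $\theta^*$ to $\partial K'$. Precede it by a long interval with $u=(1/k,\dots,1/k)$. This interval costs nothing and brings all of $K$ close to $\theta^*$. From every $x\in K$, the combined control then ends at a uniformly positive distance from $K$.

Approximate this control in $L^1$. We obtain a Lipschitz control $u:[0,T]\to\Delta$ of cost less than $R$, with all $u_i\ge c>0$, whose trajectories $\theta^x$ satisfy

$$
\inf_{x\in K}\operatorname{dist}(\theta^x(T),K)>0. \tag{13}
$$

Condition on any history with current iterate $x\in K$, and restart the step index at zero. Define

$$
t_0=0,\qquad h_n=\frac{\eta}{f^{(n)}\cdot u(t_n)}\in[\eta,\eta/c],\qquad t_{n+1}=t_n+h_n.
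$$

Stop at the first index $\nu$ with $\theta_\nu\notin K$ or $t_\nu>T-\eta/c$. Then $t_\nu\le T$ and $\nu\le N:=\lceil T/\eta\rceil$.

Let $\widetilde{\mathbb P}$ be the law under which the updates and weights are unchanged but, for $n<\nu$, label $i$ is drawn with probability

$$
q_i^{(n)}=\frac{f_i^{(n)}u_i(t_n)}{f^{(n)}\cdot u(t_n)}.
$$

By admissibility, a group with $f_i^{(n)}=0$ has zero gradient. Hence, under $\widetilde{\mathbb P}$,

$$
\theta_{n+1}-\theta_n=h_n\,b(\theta_n,u(t_n))+\zeta_n,
$$

where the $\zeta_n$ are martingale differences bounded by $2C_K\eta$. Doob's inequality and the discrete Gronwall inequality give

$$
\widetilde{\mathbb E}\max_{n\le\nu}|\theta_n-\theta^x(t_n)|^2=O(\eta),
$$

uniformly over the history. By (13), the event $A=\{\theta_\nu\notin K\}$ has $\widetilde{\mathbb P}(A)\to1$ uniformly.

The chain rule for relative entropy and (9) show that, for the stopped label sequences,

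$$
\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)=\frac1\eta\,\widetilde{\mathbb E}\sum_{n<\nu}h_n\operatorname{Ent}_{f^{(n)}}(u(t_n))\le\frac R\eta
$$

for small $\eta$. The last step bounds the sum by a Riemann sum for the cost of $u$. Data processing gives

$$
\widetilde{\mathbb P}(A)\log\frac1{\mathbb P(A)}\le\frac R\eta+\log2.
$$

So every block of $N$ steps produces an exit with conditional probability at least $e^{-(R+o(1))/\eta}$. It follows that $\mathbb E\tau_K\le Ne^{(R+o(1))/\eta}$, which proves (12). ∎

### A.2 Proof of Theorem 2

The controls in (4) are the same for $f$ and $g$, and $\operatorname{Ent}_g\ge\kappa(g,f)\operatorname{Ent}_f$ pointwise. Lemma 1 gives the inequality.

For sharpness, let $\lambda>\kappa(g,f)$. By continuity and homogeneity, there is a positive nonconstant vector $u$ with $f\cdot u=1$ and $\operatorname{Ent}_g(u)<\lambda\operatorname{Ent}_f(u)$. Set

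$$
v_i=-f_i\log u_i,\qquad \bar v=\sum_iv_i.
$$

Strict Jensen's inequality gives $\bar v>0$. For large $X$, define

$$
V_i(\theta)=\frac{v_i}{a_i}\,\theta+\bar v\left(e^{-\theta}-e^{\theta-X}\right).
$$

Then $V'=\bar v(1-e^{-\theta}-e^{\theta-X})$. There is a nondegenerate minimizer $\theta^*\in(0,1)$, whose basin is $D=(-\infty,X-\theta^*)$.

At every $\theta$ we have $b(\theta,u)\ge-u\cdot v=\operatorname{Ent}_f(u)>0$. The constant control proportional to $u$ therefore gives

$$
B(g)\le X\,\frac{\operatorname{Ent}_g(u)}{\operatorname{Ent}_f(u)},\qquad B(f)\le X. \tag{14}
$$

Fix $\beta\in(0,1)$. Since $\sum_if_iu_i^\beta<1$, there is $X_1\ge1$, independent of $X$, such that

$$
\sum_if_i\exp\left(-\frac{\beta a_iV_i'(\theta)}{f_i}\right)\le1\qquad\text{on }[X_1,X-X_1].
$$

Gibbs' inequality says that $\sum_if_iw_iy_i\le\operatorname{Ent}_f(w)$ whenever $w\ge0$ and $\sum_if_ie^{y_i}\le1$. Thus $\beta\,b(\theta,w)\le\operatorname{Ent}_f(w)$ on this interval, for every $w\in\Delta$.

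All $V_i'$ are negative to the left of some point $-X_0<0$, so no controlled trajectory from $\theta^*$ passes that point. Any trajectory reaching the boundary of $K=[-X_0-1,X-X_1]$ must therefore cross $[X_1,X-X_1]$. Hence

$$
B(f)\ge\beta(X-2X_1).
$$

Together with (14), this gives $B(g)<\lambda B(f)$ once $\beta$ is close to one and $X$ is large. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 4

For nonzero $u\ge0$,

$$
\operatorname{Ent}_f(u)=\min_{m>0}\sum_if_i\left(u_i\log\frac{u_i}m-u_i+m\right).
$$

Each summand is nonnegative, and the minimum is at $m=f\cdot u$. Comparing summands gives $\kappa\ge r_1$, which is the Holley–Stroock argument.

Next choose $u\ge0$ with $u_1\ne1$, $f_1u_1+f_2u_2=f_1+f_2$, and $u_i=1$ for $i\ge3$. Using $m=1$ for both functionals gives $\operatorname{Ent}_g(u)\le r_2\operatorname{Ent}_f(u)$, strictly if $r_1<r_2$. This proves part 1 and the bound $\kappa<r_2$ in part 2.

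Now fix $r_1<\lambda<r_2$, write $M=M_\lambda$, and put

$$
c=\lambda f_1-g_1>0,\qquad\gamma=\frac{\lambda f_1}c>1,
$$

$$
c_i=g_i-\lambda f_i>0,\qquad x_i=\frac{\lambda f_i}{c_i}>0\qquad(i\ge2).
$$

Let $\phi(x)=x\log x$, $F=f\cdot u$ and $G=g\cdot u$. Then

$$
G=\lambda F-cu_1+\sum_{i\ge2}c_iu_i, \tag{15}
$$

$$
J(u):=\operatorname{Ent}_g(u)-\lambda\operatorname{Ent}_f(u)=\sum_{i\ge2}c_i\phi(u_i)+\lambda\phi(F)-c\phi(u_1)-\phi(G).
$$

We must show that $J\ge0$ everywhere if and only if $\min M\le1$. Since $M$ tends to infinity at both ends of $\mathbb R$, it has a minimizer $y_0$.

**Necessity.** Take $u_1=0$ and $u_i=e^{x_iy_0}$ for $i\ge2$. The equation $M'(y_0)=0$ says that $F=e^{-y_0}$. Then (15) gives $G=M(y_0)$, and

$$
J(u)=\lambda y_0F-\lambda y_0F-\phi(G)=-M(y_0)\log M(y_0).
$$

This is negative if $M(y_0)>1$.

**Sufficiency.** Suppose $M(y_0)\le1$. By homogeneity it suffices to consider $G=1$. For $x\ge0$ and $z\in\mathbb R$ we have the tangent bound $\phi(x)\ge(1+z)x-e^z$. Apply it to $u_i$ with $z=x_iy$ for $i\ge2$, and to $F$ with $z=-y$. Using (15), we obtain, for every $y\in\mathbb R$,

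$$
J(u)\ge1-M(y)+c\big[u_1(1-\gamma y)-\phi(u_1)\big]. \tag{16}
$$

If $u_1\le e^{-\gamma y_0}$, choose $y=y_0$. Both $1-M(y_0)$ and the bracket are nonnegative.

If $u_1>e^{-\gamma y_0}$, choose $y=-\gamma^{-1}\log u_1<y_0$. Then (16) reads $J(u)\ge-P(y)$, where

$$
P(y)=M(y)-1-ce^{-\gamma y}=-ce^{-\gamma y}+\lambda e^{-y}-1+\sum_{i\ge2}c_ie^{x_iy}.
$$

It remains to show that $P\le0$ on $(-\infty,y_0]$. With $\partial=d/dy$,

$$
\partial(\partial+1)(\partial+\gamma)P=\sum_{i\ge2}c_ix_i(x_i+1)(x_i+\gamma)e^{x_iy}>0.
$$

By Rolle's theorem, each operator $\partial+\alpha=e^{-\alpha y}\partial\,e^{\alpha y}$ reduces the number of real zeros by at most one. So $P$ has at most three real zeros, counted with multiplicity. Since $f$ and $g$ sum to one, $P(0)=P'(0)=0$.

The function $P$ is negative near $-\infty$, negative at $y_0$, and positive near $+\infty$. If it were positive somewhere to the left of $y_0$, it would have three distinct zeros of odd multiplicity. Together with the multiple zero at the origin, this would give at least five zeros counted with multiplicity, a contradiction. Hence $J\ge0$.

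**The bound $\kappa>r_1$.** Formula (6) also makes sense at $\lambda=r_1$. There $M_{r_1}(0)=1$ and $M_{r_1}'(0)=-r_1f_1<0$, so $M_{r_1}(y)<1$ for some $y$. This inequality persists for slightly larger $\lambda$, and sufficiency gives $\kappa>r_1$. ∎

### B.2 Proof of Theorem 3

Let $k=2$ and $g_2>f_2$, so that $r_1<r_2$. In the notation of B.1, the minimizer of $M_\lambda$ satisfies $f_2e^{x_2y}=e^{-y}$. Since $1+x_2=g_2/c_2$, this gives $e^{-y}=f_2^{c_2/g_2}$ and

$$
\min M_\lambda=e^{-y}\left(\lambda+\frac{c_2}{f_2}\right)=g_2\,f_2^{-\lambda f_2/g_2}.
$$

This is at most one exactly when $\lambda\psi(f_2)\le\psi(g_2)$. Because $\kappa$ lies strictly between $r_1$ and $r_2$, Theorem 4 yields

$$
\kappa(g,f)=\frac{\psi(g_2)}{\psi(f_2)}\qquad\text{when }g_2>f_2. \tag{17}
$$

For $f_2<a_2$ we obtain $\kappa(a,f)=\psi(a_2)/\psi(f_2)$ and, exchanging the labels, $\kappa(f,a)=\psi(f_1)/\psi(a_1)$. Apply Theorem 2 in both directions. ∎

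### B.3 Proofs of Corollaries 5–8

**Proof of Corollary 5.** Take $g=a$. Since $a\ne f$, we have $r_1<1$. By Theorem 4, $\kappa(a,f)\ge1$ holds exactly when $r_2>1$ and $\min M_1\le1$. These are the two stated conditions, and Theorem 2 completes the proof. ∎

**Proof of Corollary 6.** Suppose $g\ne f$ dominates $f$, so that $\kappa(g,f)\ge1$. Choose $j$ with $g_j<f_j$. Testing (5) with $u_j=0$ and all other entries equal to one gives

$$
\psi(1-g_j)\ge\psi(1-f_j),\qquad\text{where }1-g_j>1-f_j.
$$

Since $\psi$ is strictly decreasing on $[1/e,1]$, this forces $f_j>1-1/e$.

Conversely, suppose $f_1>1-1/e$. Put $g_1=1-1/e$ and $g_i=f_i/(e(1-f_1))$ for $i\ge2$. Then $r_1<r_2=\dots=r_k$, so (6) is unchanged if groups $2,\dots,k$ are merged. By (17),

$$
\kappa(g,f)=\frac{\psi(1/e)}{\psi(1-f_1)}>1.\qquad∎
$$

**Proof of Corollary 7.** If $B_+(a)>\Lambda B_-(a)$, two applications of Theorem 2 give

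$$
B_+(f)\ge\kappa(f,a)B_+(a)>\frac{B_-(a)}{\kappa(a,f)}\ge B_-(f).
$$

For sharpness, let $\alpha=\sqrt{\Lambda/\Lambda'}>1$. The construction in A.2 provides two basins, both half-lines, with finite barriers satisfying

$$
B_+(f)<\alpha\,\kappa(f,a)B_+(a),\qquad B_-(a)<\alpha\,\kappa(a,f)B_-(f).
$$

Multiplying all losses of one example by a positive constant divides all its barriers by that constant. We may therefore arrange $B_+(a)=\Lambda'B_-(a)$, and then $B_+(f)<B_-(f)$.

Translate and reflect the basins to $(-\infty,-1)$ and $(1,\infty)$, and join the losses smoothly in between. The points $\pm1$ remain critical, so the half-lines remain basins. Their barriers are unchanged, because (2) depends only on the losses inside the well. ∎

**Proof of Corollary 8.** Let $g=(1/2,1/2)$. Since $\max\psi=1/e$, formula (17) and its relabeled version give

$$
\operatorname{Ent}_g(u)\ge e\,\psi(1/2)\operatorname{Ent}_p(u)
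$$

for all $p\in\Delta^\circ\setminus\{g\}$, and by continuity for all $p\in\Delta$. Hence $Q_g(K)\ge\frac{e\log2}2\,Q_\Delta(K)$ for every $K$. The claim follows from Lemma 1 and from (12) with $\mathcal F=\Delta$.

For the constant rule $f=(1-1/e,\,1/e)$, formula (17) gives $\kappa(g,f)=(e\log2)/2$. Sharpness follows from Theorem 2. ∎
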